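# Steepest Descent for Unregularized Linear Prediction, One Constraint at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note gives a short, self-contained proof of Telgarsky's convergence theorem for steepest descent on unregularized linear prediction [1], with the original constants. The difficult ingredient is an error bound for polyhedra. It is proved here by an induction on the number of constraints, whose step is a single use of the triangle inequality. No duality theorem, separation theorem, or compactness argument is needed.

## 1 Introduction

Let the rows of $A\in\mathbb R^{m\times n}$ be training examples, and let $f:\mathbb R^m\to\mathbb R$ be a convex penalty. Fitting a linear predictor without regularization means approaching

$$\inf\{F(\lambda):\lambda\in\mathbb R^n\},\qquad F(\lambda):=f(A\lambda). \tag{1.1}$$

The matrix may have any rank, and the infimum need not be attained. Telgarsky [1, Theorem 2.4] gave conditions under which steepest descent nevertheless reaches accuracy $\epsilon$ in $\mathcal O(1/\epsilon)$ or $\mathcal O(\ln(1/\epsilon))$ iterations. The aim of this note is to prove that theorem from first principles.

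The original proof imports four results: Fenchel duality with dual attainment, the positivity of a generalized weak learning rate $\gamma(A,S)$ [2, Theorem 9], a line search guarantee, and a lemma on recurrences. The last two are routine. The positivity of $\gamma(A,S)$ is the real difficulty, and it is a form of Hoffman's error bound [3]. Later analyses of related composite objectives, such as those of Karimi, Nutini, and Schmidt [4] and Beck and Shtern [5], also quote Hoffman's bound without proving it.

The proof below keeps Telgarsky's outline, which passes from progress to gradient, from gradient to dual distance, and from dual distance to suboptimality. It makes two simplifications. First, the error bound for a polyhedron is reduced, one constraint at a time, to the bound for an affine subspace, where it says only that a linear surjection has a right inverse. Second, the dual problem is never solved: only one inequality about it is needed, and that follows from the definition of the conjugate.

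**Remark 1.2.** Existing proofs of the error bound use more machinery. Hoffman [3] places the displacement from a nearest feasible point in the cone generated by the active normals, and then uses compactness on each such cone. Güler's proof [6, pp. 299–301], which [5] recommends as simple and Garber [7, Appendix A] adapts, goes through minimax, linear programming duality, and extreme points. Other proofs use Fenchel duality [8], tangent cones of polyhedral mappings [9], or circuits of a subspace [10]. None of these tools appears here.

Some of the ideas below are borrowed. Either deleting a constraint or making it an equation is the recursion of Seidel's linear programming algorithm [11]. I do not know of an earlier proof of Hoffman's bound by this recursion, although the literature on the bound is large. The line search estimate is the textbook one [12], and the final recurrence is handled as in Polyak–Łojasiewicz analyses [4] and in [1]. Both are proved in full. ♢

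## 2 Convergence Analysis

### 2.1 Background

Fix a norm $\|\cdot\|$ on $\mathbb R^n$ with dual $\|\cdot\|_*$, a starting point $\lambda_0$, and parameters $0<c_1<c_2<1$. For each iterate $\lambda_t$, write

$$\phi_t:=\nabla f(A\lambda_t),\qquad g_t:=\|\nabla F(\lambda_t)\|_*=\|A^\top\phi_t\|_*,\qquad \Delta_t:=F(\lambda_t)-\inf F.$$

Iteration $t=0,1,\dots$ of steepest descent is as follows.

1. Pick $v_t$ with $\|v_t\|\le 1$ and $\langle\nabla F(\lambda_t),v_t\rangle=-g_t$.
2. Call $\alpha\ge0$ a *Wolfe step* if
$$F(\lambda_t+\alpha v_t)\le F(\lambda_t)-c_1\alpha g_t\quad\text{and}\quad\langle\nabla F(\lambda_t+\alpha v_t),v_t\rangle\ge-c_2g_t. \tag{2.1}$$
Let $\alpha_t$ be any step that lowers $F$ at least as much as some Wolfe step does.
3. Set $\lambda_{t+1}:=\lambda_t+\alpha_tv_t$.

When $F$ is continuously differentiable and bounded below, its slope along the ray must reach $-c_2g_t$, and the first $\alpha$ at which it does so is a Wolfe step. Step 2 therefore covers exact line search as well as the Wolfe search of [1], where $c_1=1/3$ and $c_2=1/2$.

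The one geometric fact required is that a point of a polyhedron with small residual $A^\top\phi$ is close to a point of the same polyhedron with zero residual.

**Lemma 2.2** (Hoffman [3]; cf. [2, Theorem 9])**.** *Let $|\cdot|$ be a norm on $\mathbb R^m$, and let $S\subseteq\mathbb R^m$ be a polyhedron meeting $\ker(A^\top)$. There is $\gamma>0$ such that every $\phi\in S$ admits $\psi\in S\cap\ker(A^\top)$ with*

$$\gamma\,|\phi-\psi|\le\|A^\top\phi\|_*.$$

The quantity $\gamma(A,S)$ of [1, Definition 2.2] is the largest such $\gamma$. That definition excludes the case $S\subseteq\ker(A^\top)$, in which every $\gamma$ works.

### 2.2 Main Result

The hypotheses carry the same labels as in [1]. The conjugate of $f$ is $f^*(\phi):=\sup_x\{\langle x,\phi\rangle-f(x)\}$.

**(A)** The penalty $f:\mathbb R^m\to\mathbb R$ is a strictly convex $C^1$ function with a finite lower bound.

**(B)** For each $t$ there is $L_t>0$ such that, for all $\lambda,\lambda'$ in the level set $\{F\le F(\lambda_t)\}$,
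$$\|\nabla F(\lambda)-\nabla F(\lambda')\|_*\le L_t\|\lambda-\lambda'\|.$$

**(C)** Some polyhedron $S$ contains every $\phi_t$, and $K:=S\cap\ker(A^\top)$ is nonempty. Moreover, for some norm $|\cdot|$ on $\mathbb R^m$, some $C_d>0$, and some $k\in\{1,2\}$, the Bregman distances
$$D_t:=\inf_{\psi\in K}\big\{f^*(\psi)-f^*(\phi_t)-\langle\nabla f^*(\phi_t),\psi-\phi_t\rangle\big\}$$
satisfy
$$C_dD_t^k\le\frac{\operatorname{dist}(\phi_t,K)^2}{L_t}\qquad\text{for all }t,$$
where $\operatorname{dist}$ is measured in $|\cdot|$.

The norm $|\cdot|$ is written $|||\cdot|||_*$ in [1]. That paper also asks $S$ to contain the dual optimum, which is a particular point of $\ker(A^\top)$. Its version of (C) thus implies the one above.

**Theorem 2.3** (Telgarsky [1, Theorem 2.4])**.** *Assume (A), (B), and (C). Let $\gamma$ be any constant valid for $S$ in Lemma 2.2, and put $c:=c_1(1-c_2)$ and $\rho:=c\,C_d\gamma^2$. Then for all $t$,*

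$$\Delta_{t+1}\le\Delta_t-\rho\,\Delta_t^k. \tag{2.4}$$

- *If $k=2$, then $\Delta_t\le\Delta_0/(1+\rho\Delta_0t)$, so $\mathcal O(1/\epsilon)$ iterations give accuracy $\epsilon$.*
- *If $k=1$, then $\Delta_t\le e^{-\rho t}\Delta_0$, so $\mathcal O(\ln(1/\epsilon))$ iterations give accuracy $\epsilon$.*

With $c_1=1/3$, $c_2=1/2$, and $\gamma=\gamma(A,S)$, inequality (2.4) is exactly the quantitative form of the original theorem [1, (4.4)]. The line search enters only through (4.1) below, so any other step rule with that guarantee, for some $c>0$, is covered too.

## 3 Examples

Nothing in this section is used in the proofs. The first two examples show what the constants become in settings considered in [1].

**Example 3.1** (Least squares)**.** Take $f(x)=\frac12\|x-y\|_2^2$, $A\neq0$, Euclidean norms, and $S=\mathbb R^m$. Let $\sigma_{\max}$ and $\sigma_+$ denote the largest and the smallest nonzero singular value. There are no constraints, so only the base case of the induction occurs, and the pseudoinverse of $A^\top$ gives $\gamma=\sigma_+(A)$. Here $D_t=\frac12\operatorname{dist}(\phi_t,K)^2$ and $L_t=\sigma_{\max}(A)^2$, so (C) holds with $k=1$ and $C_d=2/\sigma_{\max}(A)^2$. For $c=1/6$ this gives $\rho=\sigma_+(A)^2/(3\sigma_{\max}(A)^2)$, as in [1, Example 3.1]. ♢

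**Example 3.2** (Boosting)**.** When $f$ is a sum of increasing losses, every $\phi_t$ lies in $S=\mathbb R^m_+$. The induction proving Lemma 2.2 returns the least of the constants arising in its base cases, and for the orthant those base cases are coordinate subspaces. With Euclidean norms and $A\ne0$, one may therefore take

$$\gamma=\min_I\sigma_+(A_I),$$

where $A_I$ ranges over the nonzero row submatrices of $A$. No weak learning assumption is involved. Bounds of this type are known (see [9]); here one can be read directly from the proof. ♢

**Example 3.3** (Attained infimum)**.** Corollary 2.5 of [1] asserts that (A), (B), and the existence of a minimizer imply (C) with $k=1$. Its proof takes strict convexity on a compact set to imply strong convexity, and the corollary needs the latter as a hypothesis. The main theorem is unaffected.

For a counterexample, let $A$ be the $2\times2$ identity and
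$$f(a,b)=\tfrac12(a-b)^2+\tfrac14(a^4+b^4).$$
Then (A) and (B) hold, and the origin is a minimizer. Run coordinate descent ($\|\cdot\|=\|\cdot\|_1$) with exact line search from $(1,2)$. Exactly one partial derivative vanishes at each iterate, so the coordinates are updated alternately. The smaller coordinate $s_t$ of $\lambda_t$ satisfies $s_0=1$ and $s_{t+1}+s_{t+1}^3=s_t$. Hence $1/s_{t+1}-1/s_t=s_{t+1}^2/s_t\le1$, and
$$\Delta_t\ge \frac{s_t^4}{4}\ge\frac1{4(t+1)^4},$$
which rules out the rate $\mathcal O(\ln(1/\epsilon))$.

To repair the corollary, let $\bar\lambda$ be a minimizer, and assume also that $f$ is $\mu$-strongly convex on $\{A\lambda:F(\lambda)\le F(\lambda_0)\}$ in the Euclidean norm $|\cdot|$. Take $S=\mathbb R^m$ and $L_t=L_0$. The point $\psi=\nabla f(A\bar\lambda)$ lies in $K$ and has $f^*(\psi)=-F(\bar\lambda)$, so $D_t=\Delta_t$ by (4.2) below. Since $u:=A(\lambda_t-\bar\lambda)$ is orthogonal to $K$,
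$$\Delta_t\le\langle\phi_t,u\rangle-\frac\mu2|u|^2\le\operatorname{dist}(\phi_t,K)\,|u|-\frac\mu2|u|^2\le\frac{\operatorname{dist}(\phi_t,K)^2}{2\mu}.$$
Thus (C) holds with $k=1$ and $C_d=2\mu/L_0$. ♢

## 4 Proofs

*Proof of Lemma 2.2.* Write $S=\{\phi\in E:\ell_1(\phi)\le0,\dots,\ell_r(\phi)\le0\}$, where $E$ is an affine subspace and the $\ell_i$ are affine functions. Induct on $r$, for all $E$ at once.

If $r=0$, then $S=\psi_0+V$ with $A^\top\psi_0=0$ and $V$ a linear subspace. Let $R$ be a linear right inverse of the surjection $A^\top:V\to A^\top V$, and choose $\gamma>0$ with $\gamma|Ry|\le\|y\|_*$ on $A^\top V$. Then $\psi:=\phi-RA^\top\phi$ works.

If $r>0$, let $S'$ be obtained from $S$ by deleting the last constraint, and let $S'':=S'\cap\{\ell_r=0\}\subseteq S$. Each has $r-1$ inequalities, since the equation can be absorbed into $E$. By induction, some $\gamma>0$ is valid for $S'$, and also for $S''$ if $S''$ meets $\ker(A^\top)$. The claim is that the same $\gamma$ is valid for $S$.

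Given $\phi\in S$, take $\psi'\in S'\cap\ker(A^\top)$ with $\gamma|\phi-\psi'|\le\|A^\top\phi\|_*$. If $\psi'\in S$, it is the required point. Otherwise $\ell_r(\psi')>0$, so every segment from a point of $S$ to $\psi'$ meets $S''$. A segment starting in $S\cap\ker(A^\top)$ shows that $S''$ does meet $\ker(A^\top)$. The segment starting at $\phi$ gives a point

$$\chi=(1-\theta)\phi+\theta\psi'\in S'',\qquad\theta\in[0,1],\qquad A^\top\chi=(1-\theta)A^\top\phi.$$

Take $\psi\in S''\cap\ker(A^\top)$ with $\gamma|\chi-\psi|\le\|A^\top\chi\|_*$. Then $\psi\in S\cap\ker(A^\top)$, and

$$\gamma|\phi-\psi|\le\theta\gamma|\phi-\psi'|+\gamma|\chi-\psi|\le\theta\|A^\top\phi\|_*+(1-\theta)\|A^\top\phi\|_*=\|A^\top\phi\|_*.\qquad\square$$

*Proof of Theorem 2.3.* Let $\alpha$ be the Wolfe step with which $\alpha_t$ is compared. The first condition in (2.1) puts $\lambda_t+\alpha v_t$ in the level set of (B). The second condition and (B) then give

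$$(1-c_2)g_t\le\langle\nabla F(\lambda_t+\alpha v_t)-\nabla F(\lambda_t),v_t\rangle\le L_t\alpha.$$

Consequently

$$\Delta_t-\Delta_{t+1}\ge c_1\alpha g_t\ge\frac{c\,g_t^2}{L_t}. \tag{4.1}$$

By the definition of $f^*$, the affine function $\phi\mapsto\langle A\lambda_t,\phi\rangle-F(\lambda_t)$ lies below $f^*$. It touches $f^*$ at $\phi_t$, because the concave function $x\mapsto\langle x,\phi_t\rangle-f(x)$ is stationary at $A\lambda_t$. It is therefore the tangent subtracted from $f^*$ in the definition of $D_t$, and on $K$ it equals $-F(\lambda_t)$. Also, for $\psi\in K$,
$$f^*(\psi)\ge\sup_\lambda\{\langle A\lambda,\psi\rangle-F(\lambda)\}=-\inf F.$$
Hence

$$D_t=F(\lambda_t)+\inf_{\psi\in K}f^*(\psi)\ge\Delta_t\ge0. \tag{4.2}$$

Applying (4.1), Lemma 2.2, (C), and (4.2) in turn yields (2.4):

$$\Delta_t-\Delta_{t+1}\ge\frac{c\,\|A^\top\phi_t\|_*^2}{L_t}\ge\frac{c\,\gamma^2\operatorname{dist}(\phi_t,K)^2}{L_t}\ge\rho D_t^k\ge\rho\Delta_t^k.$$

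If $k=1$, then $\Delta_{t+1}\le(1-\rho)\Delta_t\le e^{-\rho}\Delta_t$, which gives the stated bound. If $k=2$, there is nothing to prove when $\Delta_t=0$. Otherwise $\Delta_0\ge\dots\ge\Delta_t>0$, and

$$\frac1{\Delta_t}-\frac1{\Delta_0}=\sum_{j<t}\frac{\Delta_j-\Delta_{j+1}}{\Delta_j\Delta_{j+1}}\ge\sum_{j<t}\frac{\rho\,\Delta_j}{\Delta_{j+1}}\ge\rho t.\qquad\square$$

## References

[1] Matus Telgarsky. Steepest descent analysis for unregularized linear prediction with strictly convex penalties. NIPS Workshop on Optimization for Machine Learning, 2011.

[2] Matus Telgarsky. A primal-dual convergence analysis of boosting. *Journal of Machine Learning Research*, 13:561–606, 2012. arXiv:1101.4752. Theorem numbering as cited in [1].

[3] Alan J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49(4):263–265, 1952.

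[4] Hamed Karimi, Julie Nutini, and Mark Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. 2016. arXiv:1608.04636.

[5] Amir Beck and Shimrit Shtern. Linearly convergent away-step conditional gradient for non-strongly convex functions. 2015. arXiv:1504.05002.

[6] Osman Güler. *Foundations of Optimization*. Graduate Texts in Mathematics 258. Springer, 2010.

[7] Dan Garber. Logarithmic regret for online gradient descent beyond strong convexity. In *AISTATS*, 2019. arXiv:1802.04623.

[8] James V. Burke and Paul Tseng. A unified analysis of Hoffman's bound via Fenchel duality. *SIAM Journal on Optimization*, 6(2):265–282, 1996.

[9] Javier Peña, Juan Vera, and Luis F. Zuluaga. New characterizations of Hoffman constants for systems of linear constraints. 2019. arXiv:1905.02894.

[10] Daniel Dadush, Bento Natura, and László A. Végh. Revisiting Tardos's framework for linear programming: faster exact solutions using approximate solvers. 2020. arXiv:2009.04942.

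[11] Raimund Seidel. Small-dimensional linear programming and convex hulls made easy. *Discrete & Computational Geometry*, 6:423–434, 1991.

[12] Jorge Nocedal and Stephen J. Wright. *Numerical Optimization*. Springer, second edition, 2006.
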